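# A Short Proof for Normalized Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Roth, and Favaro showed that normalizing the blur by its $L^p$ norm lets the total variation prior prefer the true image and blur to the no-blur explanation. Their result assumes i.i.d. zero-mean Gaussian gradients, a finitely supported blur, and no noise. Under the same assumptions, we prove it in a few lines, by applying Chebyshev's inequality once to the difference of the two energies. For $p>2$ and any blur with at least two nonzero entries, the true pair has strictly lower energy with high probability. For $p=2$ the comparison holds up to an arbitrarily small relative error, which is also what the original argument yields. We show that this error cannot be removed: for such blurs, the probability of the exact comparison tends to $1/2$.

## 1 Introduction

A blurry image $y=k*x$ always has two exact explanations. One is the true blur $k$ with the sharp image $x$, and the other is the Dirac $\delta$ with $y$ itself. The data cannot separate them, so a blind deconvolution method must rely on its prior. Under the usual normalization $|k|_1=1$, the total variation (TV) prior makes the wrong choice [10, 11]. The main theoretical result of Jin, Roth, and Favaro [9, Proposition 1] states that, for Gaussian gradients, an $L^p$ normalization with $p\ge2$ corrects this with high probability.

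Their proof estimates the two energies separately. It identifies the distribution of the gradient magnitudes in each image, splits the blurry image into sublattices on which the magnitudes are independent, approximates each resulting sum, and recombines the approximations. However, only the sign of the difference between the energies matters. If we subtract pixel by pixel before estimating anything, we obtain one sum over the $n$ pixels. Its mean is a positive multiple of $n$ and its variance is $O(n)$, which settles the sign.

**Contributions:** The formulation and the main result are due to [9]. We (1) give a shorter proof, which needs no Rayleigh distribution, no sublattices, and no combination of approximations; (2) show that at $p=2$ the result is true only in its approximate form; (3) extend it to Gaussian scale mixtures and, separately, to blurs of infinite support. The proof in (1) is complete in Sec. 3 and uses nothing from Sec. 4, which contains (2) and (3).

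## 2 Prior Work

TV blind deconvolution was popularized by Chan and Wong [3]. Levin et al. [10], Benichoux et al. [2], and Perrone and Favaro [11] analyze why energies of this kind have trivial minimizers. The $L^2$ norm of the blur appears as a remedy in the variational analysis of Wipf and Zhang [13] and in the sphere constraint of Zhang et al. [14]. Sun and Donoho [12] prove concentration bounds for the $L^1$ norm of filtered sparse signals in a different, convex formulation.

The closest work is [9], which contains the only proof of the result that we know. We share three ingredients with it: blurring rescales a Gaussian gradient by $|k|_2$, distant pixels are independent, and Chebyshev's inequality applies. Bounding a variance by counting nonzero covariances is a textbook device (see, e.g., [4, Lemma 3.1]). Our simplification is to apply it directly to the energy difference, which makes the remaining steps of [9] unnecessary.

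Sec. 4 also draws on known ideas. That Gaussian inputs are the degenerate case of blind deconvolution is classical; see Donoho [5]. Our analysis of $p=2$ uses Hájek's projection [8] and a normal approximation of Chen and Shao [4]. The moment comparison for Gaussian mixtures appears, in scalar form, in Averkamp and Houdré [1] and Eskenazis et al. [6]. Our covariance bound for large blurs is an elementary relative of Gebelein's inequality [7].

## 3 Blind Deconvolution

The $L^p$-normalized formulation, Problem (3) of [9], is

$$
\min_{k,x}\; J_p[k,x] := |y-k*x|_2^2+\lambda\,|k|_p\,|\nabla x|_2
\quad\text{subject to}\quad |k|_1=1,\; k\ge0. \tag{1}
$$

Here $\lambda>0$, and $|\nabla x|_2=\sum_{i\in\Omega}|\nabla x_i|$ is the TV over an $M\times N$ window $\Omega\subset\mathbb Z^2$. We write $|\cdot|$ for the Euclidean length in $\mathbb R^2$ and set $n=MN$.

As in [9], the random model is placed directly on the gradients. We denote the sharp and blurry gradients at a pixel $i\in\mathbb Z^2$ by

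$$
g_i=\nabla x_i,\qquad b_i=\nabla y_i=\sum_m k_m\,g_{i-m}.
$$

The gradients are *i.i.d. zero-mean Gaussian* if the $g_i$ are independent with law $\mathcal N(0,\sigma^2I_2)$, $\sigma>0$. We call $k$ *nontrivial* if it has at least two nonzero entries. Otherwise $y$ is a translate of $x$, and there is no blur to remove.

### 3.1 The true pair vs the no-blur pair

When $y=k*x$, the data term vanishes at both pairs, and

$$
J_p[k,x]=\lambda|k|_p|\nabla x|_2,\qquad J_p[\delta,y]=\lambda|\nabla y|_2. \tag{2}
$$

We must therefore compare $|\nabla y|_2$ with a multiple of $|\nabla x|_2$.

**Proposition 1.** *Let $x$ have i.i.d. zero-mean Gaussian gradients, let $k\ge0$ with $|k|_1=1$ have finite support, and let $y=k*x$. For every $c<|k|_2$ there is a constant $C$, independent of $M$ and $N$, such that*

$$
P\big(|\nabla y|_2>c\,|\nabla x|_2\big)\ge1-C/n. \tag{3}
$$

*In particular, each of the following holds with probability $1-O(1/n)$:*

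*(a) $J_p[k,x]<J_p[\delta,y]$, for any fixed $p>2$, if $k$ is nontrivial;*

*(b) $J_p[k,x]<(1+\varepsilon)J_p[\delta,y]$ for all $p\ge2$ simultaneously, for any fixed $\varepsilon>0$.*

*Proof.* Let $d_i=|b_i|-c|g_i|$, so that $D=\sum_{i\in\Omega}d_i$ equals $|\nabla y|_2-c|\nabla x|_2$. The $d_i$ are identically distributed, with finite variance $v$. Since $b_i$ has the same Gaussian law as $|k|_2\,g_i$, their mean is $a=(|k|_2-c)\,\mathbb E|g_0|>0$.

The term $d_i$ involves only the sharp gradients in $i-S$, where $S=\operatorname{supp}k\cup\{0\}$ has, say, $s$ elements. This set meets $j-S$ for at most $s^2$ pixels $j$. For these $j$ we have $\operatorname{Cov}(d_i,d_j)\le v$, and for all others the covariance is zero by independence. Hence $\operatorname{Var}D\le ns^2v$, and Chebyshev's inequality gives Eq. (3):

$$
P(D\le0)\le\frac{\operatorname{Var}D}{(\mathbb ED)^2}\le\frac{s^2v}{a^2\,n}.
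$$

By Eq. (2), claim (a) is the case $c=|k|_p$, as $|k|_p<|k|_2$ for nontrivial $k$. Claim (b) follows from the case $c=|k|_2/(1+\varepsilon)$, as $|k|_p\le|k|_2$. ∎

*Remark 1.* The statement in [9] does not distinguish $p=2$ from $p>2$. Its proof replaces the two energies by their means, with a small relative error, and then compares the means. This yields (b), and it yields (a) when the means differ. At $p=2$ the means are equal. Proposition 2 below shows that the exact inequality then fails to hold with high probability, so the $\varepsilon$ in (b) is necessary.

*Remark 2.* As in [9], we sum both TVs over the same window. Other boundary conventions do not affect the conclusion. If they add to $D$ a term $R$ with $\mathbb E|R|=O(M+N)$, the failure probability is at most $P(D\le na/2)+P(|R|\ge na/2)$. By the inequalities of Chebyshev and Markov, this tends to zero as $M,N\to\infty$.

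## 4 Scale Normalization Analysis

The proof of the main result is now complete. We next show that it is sharp at $p=2$, and then relax two of its assumptions.

**The case $p=2$.** For Gaussian gradients, the $L^2$ normalization produces a tie. To see this we use [4, Theorem 2.6] in the following form. Let $(X_i)_{i\in\Omega}$ have zero means, and let their sum have variance 1. Suppose that any two subfamilies whose index sets are at maximum-norm distance greater than $r$ are independent. Then, with $\Phi$ the standard normal distribution function,

$$
\sup_t\Big|P\Big(\sum_iX_i\le t\Big)-\Phi(t)\Big|\le75(10r+1)^4\sum_i\mathbb E|X_i|^3. \tag{4}
$$

**Proposition 2.** *Under the assumptions of Proposition 1, if $k$ is nontrivial, then $P\big(J_2[k,x]\le J_2[\delta,y]\big)\to1/2$ as $M,N\to\infty$.*

*Proof.* Define $d_i$ and $D$ as before, now with $c=|k|_2<1$. Then $\mathbb Ed_i=0$, and the event in question is $D\ge0$. We first bound $\operatorname{Var}D$ from below. Let

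$$
f(z)=\sum_{m\in S}\mathbb E[d_m\mid g_0=z].
$$

Jensen's inequality gives $\mathbb E[\,|b_m|\mid g_0=z]\ge k_m|z|$, and hence $f(z)\ge(1-c)|z|-cs\,\mathbb E|g_0|$. Thus the zero-mean, square-integrable variable $f(g_0)$ is unbounded, and so it has variance $\tau>0$.

Let $\Omega'=\{j: j+S\subset\Omega\}$. Only the terms $d_i$ with $i\in j+S$ involve $g_j$, so $\mathbb E[D\mid g_j]=f(g_j)$ for $j\in\Omega'$. The sum $F=\sum_{j\in\Omega'}f(g_j)$ therefore satisfies $\mathbb E[DF]=\mathbb EF^2=\tau\,\#\Omega'$. Expanding $\mathbb E(D-F)^2\ge0$ gives $\operatorname{Var}D\ge\tau\,\#\Omega'\ge\tau n/2$ for large $M$ and $N$.

Now apply Eq. (4) to $X_i=d_i/\sqrt{\operatorname{Var}D}$, with $r$ the diameter of $S$. The right-hand side is $O(n^{-1/2})$. Hence $D/\sqrt{\operatorname{Var}D}$ converges in law to a standard normal, and $P(D\ge0)\to1/2$. ∎

**Heavy-tailed gradients.** On natural images, [9] observes a strict preference for the true pair even at $p=2$. The proof of Proposition 1 gives the same behavior for Gaussian scale mixtures, a common model of heavy-tailed gradients.

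**Proposition 3.** *Let $g_i=t_i\gamma_i$, where the $\gamma_i$ are i.i.d. $\mathcal N(0,I_2)$ and the scales $t_i\ge0$ are i.i.d., independent of the $\gamma_i$, with $0<\operatorname{Var}t_0<\infty$. Let $k$ be a nontrivial blur with finite support and let $y=k*x$. Then, with probability $1-O(1/n)$, we have $J_p[k,x]<J_p[\delta,y]$ for all $p\ge2$.*

*Proof.* The proof of Eq. (3) used the Gaussian law only to obtain $v<\infty$ and $a>0$. The first still holds, so it suffices to check $a>0$ for $c=|k|_2$. The weights $w_m=k_m^2/|k|_2^2$ sum to 1. Conditioning on the scales,

$$
\mathbb E|b_0|=|k|_2\,\mathbb E|\gamma_0|\;\mathbb E\Big(\sum_mw_mt_{-m}^2\Big)^{1/2}
>|k|_2\,\mathbb E|\gamma_0|\;\mathbb E\sum_mw_mt_{-m}=|k|_2\,\mathbb E|g_0|.
$$

The inequality compares a quadratic mean with an arithmetic mean. It is strict because at least two weights are positive, and the corresponding scales differ with positive probability. ∎

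**Large blurs.** For Gaussian gradients, the constraints $k\ge0$ and $|k|_1=1$ can take the place of the finite support.

**Proposition 4.** *Let $x$ have i.i.d. zero-mean Gaussian gradients, let $k\ge0$ with $|k|_1=1$ have any support, and let $y=k*x$. For $0\le c<|k|_2$, Eq. (3) holds with $C=16/\big(\pi(|k|_2-c)^2\big)$.*

*Proof.* Let $\rho_{ij}=\sum_lk_{i-l}k_{j-l}/|k|_2^2\in[0,1]$. The vector $z=b_j-\rho_{ij}b_i$ is jointly Gaussian with $b_i$ and uncorrelated with it, so the two are independent. Moreover, $z$ has the law of $(1-\rho_{ij}^2)^{1/2}b_j$, so $\mathbb E|z|\le\mathbb E|b_j|$. Multiplying $|b_j|\le|z|+\rho_{ij}|b_i|$ by $|b_i|$ and taking expectations, we obtain

$$
\operatorname{Cov}(|b_i|,|b_j|)\le\rho_{ij}\,\mathbb E|b_i|^2=2\sigma^2\sum_lk_{i-l}k_{j-l}.
$$

The right-hand side is nonnegative and sums to $2\sigma^2$ over $j\in\mathbb Z^2$. Hence $\operatorname{Var}|\nabla y|_2\le2\sigma^2n$, and the case $k=\delta$ gives the same bound for $|\nabla x|_2$. Therefore $\operatorname{Var}D\le2(1+c)^2\sigma^2n\le8\sigma^2n$. Since $\mathbb ED=n(|k|_2-c)\,\sigma\sqrt{\pi/2}$, Chebyshev's inequality gives the claim. ∎

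**Limitations.** Like the result of [9], our statements compare two particular pairs, in a noise-free model with independent gradients. They do not identify the global minimizer of Problem (1) or guarantee the convergence of an algorithm.

## 5 Conclusion

We have derived the main result of [9] from one mean, one count of covariances, and one use of Chebyshev's inequality. For i.i.d. zero-mean Gaussian gradients and a nontrivial, finitely supported blur, the true pair beats the no-blur pair with high probability when $p>2$, and the two are asymptotically tied when $p=2$. For non-Gaussian scale mixtures of finite variance, the same proof breaks the tie in favor of the true pair.

## References

1. Averkamp, R., Houdré, C.: Wavelet thresholding for non-necessarily Gaussian noise: Idealism. Ann. Statist. 31 (2003)
2. Benichoux, A., Vincent, E., Gribonval, R.: A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors. In: ICASSP (2013)
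3. Chan, T.F., Wong, C.K.: Total variation blind deconvolution. IEEE Trans. Image Process. 7 (1998)
4. Chen, L.H.Y., Shao, Q.M.: Normal approximation under local dependence. Ann. Probab. 32(3A), 1985–2028 (2004)
5. Donoho, D.: On minimum entropy deconvolution. In: Applied Time Series Analysis II. Academic Press (1981)
6. Eskenazis, A., Nayar, P., Tkocz, T.: Gaussian mixtures: Entropy and geometric inequalities. Ann. Probab. 46 (2018)
7. Gebelein, H.: Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Z. Angew. Math. Mech. 21 (1941)
8. Hájek, J.: Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist. 39 (1968)
9. Jin, M., Roth, S., Favaro, P.: Normalized blind deconvolution. In: ECCV, pp. 668–684 (2018)
10. Levin, A., Weiss, Y., Durand, F., Freeman, W.T.: Understanding and evaluating blind deconvolution algorithms. In: CVPR (2009)
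11. Perrone, D., Favaro, P.: Total variation blind deconvolution: The devil is in the details. In: CVPR (2014)
12. Sun, Q., Donoho, D.: Convex sparse blind deconvolution. arXiv:2106.07053 (2021)
13. Wipf, D., Zhang, H.: Revisiting Bayesian blind deconvolution. J. Mach. Learn. Res. 15, 3775–3814 (2014)
14. Zhang, Y., Lau, Y., Kuo, H.W., Cheung, S., Pasupathy, A., Wright, J.: On the global geometry of sphere-constrained sparse blind deconvolution. In: CVPR (2017)
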